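\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\Z}{\mathscr Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\epsilon}
\newcommand{\by}{\mathbf y}
\DeclareMathOperator{\md}{mod}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Generalized posteriors on the logistic family]{Large Deviation Asymptotics of Generalized Bayesian Posteriors on the Logistic Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study generalized Bayesian inference for the logistic maps $ax(1-x)$, with the uniform prior on the parameter and the initial state. For every continuous loss and all observations that are a factor of an i.i.d.\ process, we prove a full large deviation principle for the posterior and compute its rate function at every parameter. The rate function is not the one known for Gibbs and hypermixing models. It is an infimum over $K\ge1$ of variational problems on joinings with $K$ independent copies of the observations, in which the Lyapunov exponent has weight $3-2^{2-K}$. The term $K=1$ is the classical one. The other terms come from parameters that store a long word in their critical orbit and replay it $K$ times. These terms can dominate. We exhibit a loss for which, on fair coin tosses, the posterior moves exponentially fast away from the unique minimizer of the classical variational problem.
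\end{abstract}

\section{Introduction}

In this paper we find the exponential asymptotics of generalized Bayesian inference for the logistic maps $f_a(x)=ax(1-x)$. One observes a stationary sequence $y$, scores orbits of $f_a$ against it with a loss $L$, and puts the uniform prior on the parameter $a$ and the initial state $x$. The question is where the posterior on $a$ goes as the number $n$ of observations grows.

For strongly mixing models the answer is known \cite{MMN,SM}. The posterior concentrates on the minimizers of a function $V$, defined as an infimum, over joinings of the model with the observations, of an expected loss plus a divergence. Su and Mukherjee \cite{SM} derive this from large deviations for a single model and a continuity property in the parameter. They ask for an extension to non-uniformly hyperbolic systems. The logistic family is the standard test case for inference on such systems \cite{Ber,MMP}, and in it periodic, stochastic and infinitely renormalizable maps are interleaved at all scales.

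We solve the problem for this family when the observations are a factor of an i.i.d.\ process. No parameter is excluded. The answer is not $V$, and the following heuristic shows why.

Split the data into $K$ stretches of length $T=n/K$. Choose a word of length $T$ that fits all the stretches well at once, and let $\Lambda$ be the expansion along it. There is a parameter $a_*$ whose critical point $c$ follows this word and then returns to itself. In coordinates $X\asymp\Lambda(x-c)$ and $t\asymp\Lambda^2(a-a_*)$, the return map is close to $X\mapsto X^2+t$. The word is repeated $K$ times if $|X|$ and $|X^2+t|$ are at most $\Lambda^{2^{1-K}}$. This event has prior mass about $\Lambda^{-\gamma_K}$, where
\[
\gamma_K=3-2^{2-K}\qquad(\gamma_1=1,\ \gamma_2=2,\ \gamma_3=\tfrac52,\ \gamma_4=\tfrac{11}4,\ \dots).
\]
Producing the same $K$ stretches without using the critical point would cost $\Lambda^{-K}$. The parameters involved depend on the data and on $n$, so their advantage is invisible at any fixed parameter. Our main theorem says that this is the only new mechanism and that $\gamma_K$ is its exact price.

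\subsection{Connections to previous work}
The variational description of generalized posteriors is due to McGoff, Mukherjee and Nobel \cite{MMN} for Gibbs processes on shifts of finite type. It was extended to almost additive losses in \cite{LLV} and to hypermixing processes in \cite{SM}. General theorems for dependent data \cite{Sha,Mil} locate the posterior through the limiting loss at each fixed parameter, under uniformity hypotheses. Theorem \ref{thm:fail} shows that this description can be false for the logistic family.

Inconsistency under misspecification is known for infinite-dimensional model classes \cite{GL}. Here it occurs with one real parameter and the uniform prior. That a chaotic map can memorize data was pointed out in \cite{Pia}, and the size $\Lambda^{-2}$ of periodic windows is classical \cite{EE}. Chung, Rivera-Letelier and Takahasi \cite{CRT} proved the large deviation principle for a single topologically exact interval map, with no observations and no integration over parameters.

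Our upper bound uses the idea of binding to the critical orbit \cite{BC}, the tableaux of Branner and Hubbard \cite{BH}, and Yoccoz's transfer of moduli to the parameter plane \cite{Hub,Ly3}. Our lower bound uses horseshoes in the manner of Katok \cite{Kat}.

\subsection{Overview}
Section \ref{sec:set} gives the setting and the main results. Section \ref{sec:frame} reduces them to two local bounds, which are proved in Sections \ref{sec:up} and \ref{sec:low}. Section \ref{sec:ex} gives the example, and Section \ref{sec:disc} is a short discussion. The published results that we use are stated in Appendix \ref{app}.

\section{The setting}\label{sec:set}

\subsection{Observed system}
Let $(\cY,\Psi,\nu)$ be a two-sided Bernoulli shift over a standard probability space. The loss may depend on all coordinates of $y\in\cY$, so the observations may be any stationary factor of an i.i.d.\ process. Mixing finite Markov chains, Gibbs processes on mixing shifts of finite type, and noisy observations of these are all included.

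\subsection{Parameterized model processes}
Let $I=[0,1]$, $A=[2,4]$, $c=1/2$ and $f_a(x)=ax(1-x)$. A \emph{window of period $p$} is a closed interval of $p$-renormalizable parameters, running from the root to the tip of a real copy of the Mandelbrot set. We count $A$ as the window of period one, and take interiors relative to $A$.

\begin{definition}
A parameter $a$ is \emph{trapped} if $f_a$ is infinitely renormalizable or has a cycle with multiplier in $[-1,1)$. Otherwise $a$ is \emph{active}. For active $a$, let $p(a)$ be the largest period of a window containing $a$ in its interior.
\end{definition}

Let $C^p_a$ be the union of the first $p$ iterates of the interval with endpoints $f_a^p(c)$ and $f_a^{2p}(c)$. For active $a$ put $C_a=C_a^{p(a)}$. This is the region that the critical orbit can explore when $a$ is perturbed.

\subsection{Posterior inference}
The loss $L_a(x,y)$ is continuous in $(a,x)\in A\times I$ and measurable in $y$, with $\sup_{a,x}|L_a(x,\cdot)|\in L^1(\nu)$. For $E\subset A$ put
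\[
\Z_n^a(y)=\int_I\exp\Big(-\sum_{k<n}L_a(f_a^kx,\Psi^ky)\Big)dx,\qquad
\Z_n(E)=\int_E\Z^a_n(y)\,da .
\]
The posterior is $\pi_n(E\mid y)=\Z_n(E)/\Z_n(A)$. Priors with densities bounded away from $0$ and $\infty$ give the same asymptotics.

\subsection{Main results}
Consider ergodic invariant measures $\lambda$ of $f_a\times\Psi\times\dots\times\Psi$ on $I\times\cY^K$ with marginal $\nu^{\otimes K}$ on $\cY^K$. Let $\mathcal J_1(a)$ be the set of all of them for $K=1$. For $K\ge2$, let $\mathcal J_K(a)$ be the set of those carried by $C_a\times\cY^K$ if $a$ is active, and let it be empty if $a$ is trapped.

Write $h^\nu(\lambda)$ for the fibre entropy of $\lambda$ over $\nu^{\otimes K}$, and $\chi(\lambda)=\int\log|f_a'|\,d\lambda$, with positive part $\chi^+(\lambda)$. Define
\begin{gather*}
V_K(a)=\frac1K\inf_{\lambda\in\mathcal J_K(a)}\Big\{\int\sum_{i=1}^KL_a(x,y^i)\,d\lambda+(3-2^{2-K})\,\chi^+(\lambda)-h^\nu(\lambda)\Big\},\\
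W(a)=\inf_{K\ge1}V_K(a).
\end{gather*}
The function $V_1$ is the counterpart of $V$ in \cite{MMN,SM}, with $\chi^+-h^\nu$ as the divergence from Lebesgue measure.

\begin{theorem}\label{thm:main}
The function $W$ is lower semicontinuous. For $\nu$-almost every $y$, every closed $E\subset A$ and every open $G\subset A$,
\[
\limsup_{n\to\infty}\frac1n\log\Z_n(E)\le-\inf_EW,\qquad
\liminf_{n\to\infty}\frac1n\log\Z_n(G)\ge-\inf_GW .
\]
Thus $-\frac1n\log\Z_n(A)\to\min W$, and the posterior satisfies the large deviation principle with rate function $W-\min W$. In particular it concentrates exponentially fast on the minimizers of $W$.
\end{theorem}

\begin{theorem}\label{thm:fail}
Let the observations be fair coin tosses. There is a bounded Lipschitz loss with the following properties.
\begin{enumerate}
\item The unique minimizer of $V_1$ is $a=2$. For each fixed $a\ne2$, the ratio $\Z^a_n/\Z^2_n$ tends to zero exponentially fast, almost surely.
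\item Almost surely, $\pi_n([2,3.9]\mid y)$ tends to zero exponentially fast.
\end{enumerate}
The loss is a Gaussian negative log-likelihood up to a constant, so $\pi_n$ is an ordinary Bayesian posterior for a misspecified model.
\end{theorem}

\subsection{Notations}
Given a base parameter $a_0$, we write $f=f_{a_0}$, $\phi=-L_{a_0}$ and $\bar\phi(x)=\int\phi(x,y)\,d\nu$. Birkhoff sums for $f$ and $f\times\Psi$ carry a superscript, as in $\psi^N$ and $\phi^N$. For a nearby parameter $a$ we write $x_k=f_a^k(x)$ and $c_k=f_a^k(c)$.

The number $\eps>0$ is small. Constants in $O(\cdot)$ do not depend on $\eps$ or $n$, and $o_\eps(1)$ tends to zero with $\eps$. The interval $U$ is a neighborhood of $a_0$ in $A$. It is shrunk as needed, but it does not depend on $n$. We always take $n$ large.

\section{A large deviation framework}\label{sec:frame}

\subsection{Reduction to local bounds}
The map $y\mapsto L_\cdot(\cdot,y)\in C(A\times I)$ is Bochner integrable. It is therefore an $L^1$ limit of maps that depend on finitely many coordinates of $y$ and take finitely many values, each a Lipschitz function. Such an approximation changes $W$ by at most the $L^1$ error. By the ergodic theorem, the same holds asymptotically for $\frac1n\log\Z_n(E)$, uniformly in $E$. So we assume from now on that $L$ has this special form.

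Then $\log\Z_n(U)$ and $\log\Z_n^a$ depend on $n+O(1)$ independent coordinates, and changing one coordinate changes them by $O(1)$. By McDiarmid's inequality \cite{McD} they differ from their expectations by $o(n)$, almost surely.

For active $a$, let $V_\infty(a)$ be the minimum of $\int L_a\,d(\mu\otimes\nu)$ over invariant measures $\mu$ on $C_a$. For trapped $a$, let $V_\infty(a)=\infty$. Taking $\lambda=\mu\otimes\nu^{\otimes K}$ and $K\to\infty$ shows that $W\le V_\infty$.

\begin{proposition}\label{prop:up}
For every $a_0\in A$ and $\eta>0$ there is $U$ such that
\begin{align}
\limsup\tfrac1n\E\log\Z_n(U)&\le-W(a_0)+\eta,\label{eq:up}\\
\limsup\tfrac1n\E\log\Z^a_n&\le-\min\{V_1(a_0),V_\infty(a_0)\}+\eta\quad\text{for each }a\in U.\label{eq:up1}
\end{align}
\end{proposition}

\begin{proposition}\label{prop:low}
For every $a_0\in A$ and every $U$,
\[
\liminf\tfrac1n\E\log\Z_n(U)\ge-W(a_0),\qquad\liminf\tfrac1n\E\log\Z_n^{a_0}\ge-V_1(a_0).
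\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $U$ as in Proposition \ref{prop:up}. Proposition \ref{prop:low} at an interior point $a$ of $U$ gives $W(a)\ge W(a_0)-\eta$, so $W$ is lower semicontinuous. Almost surely $\log\Z_n(U)=\E\log\Z_n(U)+o(n)$ for all intervals $U$ with rational endpoints. The bound for open sets follows, and the bound for closed sets follows by taking finite covers.
\end{proof}

\subsection{Summation over patterns}\label{sec:pat}
Put $w=-W(a_0)$. Call a continuous function $\psi$ \emph{admissible} if $\int\psi\,d\mu\ge\chi^+(\mu)$ for every ergodic measure $\mu$ of $f$. Let $E_1$ be a maximal $(N,r)$-separated subset of $I$ for $f$. For $K\ge2$, let $E_K$ be such a subset of $C_{a_0}$.

Fix an admissible $\psi$, a radius $r$ and an integer $K_0$, with $K_0=1$ if $a_0$ is trapped. By the variational principle (E1), all large $N$ satisfy
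\begin{equation}\label{eq:vp}
\int\log\sum_{z\in E_K}\exp\Big(\sum_{i=1}^K\phi^N(z,y^i)-\gamma_K\psi^N(z)\Big)d\nu^{\otimes K}\le KN(w+\eps),\qquad K\le K_0 .
\end{equation}

A \emph{pattern} consists of a triple $(\psi,r,N)$ satisfying \eqref{eq:vp}, a set $\cR\subset[0,n)$ with points $\hat x_k\in I$ for $k\in\cR$, and a collection of \emph{classes}. Each class $\alpha$ is a set of $K_\alpha\le K_0$ times that are more than $2N$ apart. We require two things:
\begin{itemize}
\item The set $\cR$ and the \emph{blocks} $[k,k+N)$, for $k$ in the classes, are disjoint and cover all but $O(\eps n)$ points of $[0,n)$.
\item $\sum_{k\in\cR}\bar\phi(\hat x_k)\le w|\cR|+O(\eps n)$.
\end{itemize}
A \emph{filling} chooses a point $z_\alpha\in E_{K_\alpha}$ for each class. It defines $\hat x_{k+i}=f^iz_\alpha$ for $k\in\alpha$ and $i<N$. At all remaining times put $\hat x_k=c$.

\begin{lemma}\label{lem:sum}
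Suppose that almost every $(a,x)\in U\times I$ is assigned a pattern, from a list of size $e^{O(\eps n)}$, and a filling, such that
\begin{equation}\label{eq:close}
\sum_{k<n}|x_k-\hat x_k|=O(\eps n).
\end{equation}
Suppose that the pairs with any given pattern and filling have outer measure at most
\begin{equation}\label{eq:cost}
\exp\Big(-\sum_\alpha\gamma_{K_\alpha}\psi^N(z_\alpha)+o_\eps(1)\,n\Big).
\end{equation}
If $|U|\le\eps$, then $\E\log\Z_n(U)\le n(w+o_\eps(1))$.
\end{lemma}

\begin{proof}
For a pattern $\Pi$ put
\[
\Xi_\Pi(y)=\sum_{k\in\cR}\phi(\hat x_k,\Psi^ky)+\sum_\alpha\log\sum_{z\in E_{K_\alpha}}\exp\Big(\sum_{k\in\alpha}\phi^N(z,\Psi^ky)-\gamma_{K_\alpha}\psi^N(z)\Big).
\]
Summing over fillings gives $\Z_n(U)\le e^{o_\eps(1)n}\sum_\Pi e^{\Xi_\Pi}$. For large $N$ the blocks of one class depend on disjoint sets of coordinates of $y$. So \eqref{eq:vp} gives $\E\,\Xi_\Pi\le n(w+O(\eps))$.

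Each time occurs at most once in $\Xi_\Pi$, so changing one coordinate of $y$ changes $\Xi_\Pi$ by $O(1)$. By McDiarmid's inequality and the size of the list, $\E\max_\Pi(\Xi_\Pi-\E\,\Xi_\Pi)=O(\sqrt\eps\,n)$.
\end{proof}

\section{The large deviation upper bound}\label{sec:up}

We verify the hypotheses of Lemma \ref{lem:sum}. This proves \eqref{eq:up}. The bound \eqref{eq:up1} is treated at the end of the section.

\subsection{Trapped parameters}
By (Q2), the attractor of $f$ lies in a cycle of open intervals of length at most $\eps$, each mapped compactly into the next. Let $O$ be the union of this cycle with a small open interval around $c$ that falls into it after finitely many steps. These properties persist for $a\in U$.

Choose a continuous $\psi\ge\log|f'|$ that equals $\log|f'|$ off $O$ and is nonnegative on the attractor. It is admissible by (Q2). Choose $r\le\eps$ so that $4r<\operatorname{dist}(c,I\setminus O)$ and $\psi$ varies by at most $\eps$ over distance $2r$.

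Given $(a,x)$, let $t\le n$ be the largest multiple of $N$ such that $x_k\notin O$ for all $k<t$. The classes are the singletons $\{iN\}$ with $iN<t$. For each, choose $z_\alpha$ whose orbit stays within $2r$ of the block.

Let $\cR$ be the set of times at which the orbit is in the cycle, and let $\hat x_k$ be the midpoint of the interval containing $x_k$. The invariant measure on the attractor has $\chi^+=0$, so its $\bar\phi$-average is at most $w$. Hence this is a pattern, it satisfies \eqref{eq:close}, and there are polynomially many such patterns.

For fixed $a$, the points $x$ with a given pattern and filling lie in one interval of monotonicity of $f_a^t$. At these points $\log|Df_a^t|\ge\sum_\alpha\psi^N(z_\alpha)-O(\eps n)$. This gives \eqref{eq:cost}.

\subsection{Active parameters: the puzzle}
Now let $a_0$ be active and $p=p(a_0)$. Choose a cycle $F$ as in (Q4) that the critical orbit of $f$ does not meet. For a large $M_0$, write $\Gamma$ for the puzzle graph of depth $M_0$ built on $F$. Write $P_j(z)$ and $\cP_j(a)$ for the puzzle and parapuzzle pieces of depth $M_0+j$; see Appendix \ref{app}. We discard the null set of $(a,x)$ for which the orbit of $c$ or of $x$ meets the continuation of $F$.

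Write $z\sim_jz'$ if $P_j(z)=P_j(z')$. We will constantly use the rule
\[
z\sim_jz'\quad\Longrightarrow\quad f_a^iz\sim_{j'}f_a^iz'\qquad\text{whenever }i+j'\le j.
\]
The \emph{symbol} of a real point $z$ is $P_0(z)$. We identify symbols across $U$ by continuation.

\begin{lemma}\label{lem:sym}
For large $M_0$, one can choose a representative $\hat x(S)\in I$ for each symbol $S$, a constant $t_0$ and $U$ so that every orbit of $f_a$, $a\in U$, satisfies
\[
\sum_{k<t}|x_k-\hat x(P_0(x_k))|\le\eps t+t_0\qquad\text{for all }t.
\]
Orbits in $C^p_a$ also satisfy $\sum_{k<t}\bar\phi(x_k)\le(w+\eps)t+t_0$.
\end{lemma}

\begin{proof}
By (Q4), as $M_0\to\infty$ the real pieces shrink to points or to closures of components of the basin of a saddle-node cycle. Finitely many components are longer than $\eps/4$. For a piece containing one of them, choose the periodic endpoint of that component if it has one. All other representatives are arbitrary points of their pieces.

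Invariant measures of $f$ give no mass to the open components. They give uniformly small mass to small neighborhoods of a non-periodic point. So for large $M_0$, the upper semicontinuous envelope of $|x-\hat x(P_0(x))|$ has integral at most $\eps/2$ under every invariant measure. Also $\int\bar\phi\,d\mu\le w$ for invariant $\mu$ on $C_{a_0}$, because $W\le V_\infty$.

Both claims follow by compactness, since limits of empirical measures as $t\to\infty$ and $a\to a_0$ are $f$-invariant.
\end{proof}

We also take $M_0$ so large that the real pieces adjacent to $F$ have length at most $\eps$ and lie in a neighborhood that $F$ repels.

Choose $\eps'\in(0,\eps)$ with $\eps'\log\#\{\text{symbols}\}\le\eps$. Put $m=\lfloor\eps'n\rfloor$ and $K_0=\lceil2/\eps'\rceil$. Given $a$, let $m_0\le n$ be the largest integer such that the word of symbols of $c_0,\dots,c_{m_0-1}$ has a period at most $m$. Then $m_0\ge m$. This word has only $e^{O(\eps n)}$ possible values.

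\begin{definition}
A time interval $[i,i+j]$, of length $j\ge1$, is \emph{predictable} if either
\begin{enumerate}
\item $x_i\sim_jc$ and $j<m_0$, or
\item $\partial P_j(x_i)$ meets $\Gamma$.
\end{enumerate}
Let $D(k)$ be the supremum of the lengths of predictable intervals containing $k$, with $D(k)=0$ if there are none. Put
\[
B(k)=\{j:\ m_0\le j\le k,\ x_{k-j}\sim_jc\},\qquad b(k)=\#B(k).
\]
\end{definition}

In case (1), the symbols on the interval form a prefix of the word above. In case (2), the piece is attached to a vertex of $\Gamma$. Its symbols are then determined by that vertex and a side, and after $M_0$ steps they are adjacent to $F$.

Initial subintervals of intervals of type (1), and all subintervals of intervals of type (2), are predictable. This has two consequences for $1\le M<m_0$:
\begin{itemize}
\item[(a)] For $k\ge m_0$, whether $D(k)<M$ depends only on $P_{m_0+M}(x_{k-m_0})$.
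\item[(b)] If $D(k)<M$, $1\le j\le k$ and $x_{k-j}\sim_{j+M}c$, then $j\in B(k)$.
\end{itemize}
For (b), note that if $j<m_0$ then $[k-j,\ k-j+\min(j+M,m_0-1)]$ is predictable and contains $k$.

Let $N\ge2M$ be fixed. Call the block $[k,k+N)$ \emph{free} if $D<M$ at the four times $k$, $k+M$, $k+N-M$ and $k+N$.

\begin{lemma}\label{lem:free}
For each $M$ there is $C_M$ with the following property, when $U$ is small. If $[k,k+N)$ is free, then $\mathbb A_k=P_M(x_k)\setminus\overline{P_{N+M}(x_k)}$ is an annulus, and every real $z\sim_{N+M}x_k$ satisfies
\[
-C_M\le\log|Df_a^{N-M}(z)|\le2\pi\md\mathbb A_k+C_M .
\]
\end{lemma}

\begin{proof}
If the boundaries of $P_{2M}(x_k)$ and $P_M(x_k)$ met, then $[k+M,k+2M]$ would be predictable. So $P_{2M}(x_k)\Subset P_M(x_k)$. The same holds at time $k+N-M$. By (b) at that time, the map $f_a^{N-M}:P_N(x_k)\to P_M(x_{k+N-M})$ is univalent.

There are finitely many pieces of depth $M$ or $2M$, and they move continuously for $a\in U$. So Koebe's theorem gives $\diam P_{N+M}(x_k)\asymp|Df_a^{N-M}(z)|^{-1}$, with constants depending only on $M$. This diameter is bounded, and $P_M(x_k)$ contains a disc about $z$ of radius depending only on $M$. Both inequalities follow.
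\end{proof}

\subsection{Repetitions}
Suppose $m_0<n$; otherwise $B(k)$ is empty for all $k<n$. Two times $i$ with $x_i\sim_{m_0}c$ are more than $m$ apart. Indeed, if they were not, the symbols of $c_0,\dots,c_{m_0}$ would have a period at most $m$. So there are at most $K_0$ such times below $n$.

Each such $i$ contributes the element $k-i$ to $B(k)$ for an interval of times $k$. Hence the function $B$ on $[0,n)$ has polynomially many possible forms. It has at most $2K_0$ \emph{breaks}, meaning times $k$ with $B(k+1)\ne B(k)+1$.

For $j\in B(k)$ we have
\begin{equation}\label{eq:tab}
B(k)\cap[0,j)=\{j':\ m_0\le j'<j,\ c_{j-j'}\sim_{j'}c\},
\end{equation}
and the right side depends only on $j$.

If $B(k)\neq\emptyset$, the \emph{root} of $k$ is $\rho(k)=\min B(k)$ and its \emph{root point} is $c_{\rho(k)}$. The times below $n$ with $B\ne\emptyset$ and a given root form a \emph{family}. If $B(k)=\emptyset$, the root is $\rho(k)=k$, the root point is $x_k$, and $\{k\}$ is a family by itself. A family has at most $K_0$ members, and they are more than $m$ apart.

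The next lemma is the source of the weights $\gamma_K$.

\begin{lemma}\label{lem:gamma}
Let $k_1<\dots<k_K$ be a family and $K'=\max_ib(k_i)$. Then
\[
\sum_{i=1}^K2^{-b(k_i)}+\sum_{h=1}^{K'}2^{-(h-1)}\ \ge\ \gamma_K .
\]
\end{lemma}

\begin{proof}
If $K'=0$, then $K=1$ and both sides equal $1$. Otherwise write $B(k_i)=\{j_1<\dots<j_b\}$. For $h\le b$ we have $j_h\in B(k_i-j_b+j_h)$. By \eqref{eq:tab}, the time $k_i-j_b+j_h\le k_i$ has root $j_1$, so it belongs to the family. Thus $b(k_i)\le i$, and $K'\le K$.

With $d=K-K'$, the left side is at least
\[
\sum_{i=1}^K2^{-\min(i,K')}+2-2^{1-K'}=3-(3-d)\,2^{d}\,2^{-K}.
\]
Finally $(3-d)2^d\le4$ for every integer $d\ge0$.
\end{proof}

Call a family \emph{clean} if every member $k$ satisfies $k+3N<n$ and there is no break in $[k,k+3N]$. The number of other families is bounded independently of $n$. In a clean family,
\begin{equation}\label{eq:clean}
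x_{k-j}\sim_{j+3N}c\qquad\text{for every member $k$ and every }j\in B(k).
\end{equation}
So the points $x_k$, the points $c_j$ and the root point are all $\sim_{3N}$-equivalent. By (a), the blocks $[k,k+N)$ of a clean family are either all free or all not free.

Fix a residue $\tau$ modulo $N$, and consider the clean families with root congruent to $\tau$. The root increases by one at each step along a block. So the blocks of these families are disjoint, and they cover $[0,n)$ except for a bounded number of times. For the same reason, together with \eqref{eq:tab}, distinct numbers $j$ in their sets $B(k)$ give disjoint intervals $[j,j+N)$.

\subsection{Sizes of pieces}
Take as classes those families just considered whose blocks are free. All members $k$ of a class $\alpha$ have the same annulus $\mathbb A_k$. Put $\mathsf m_\alpha=2\pi\md\mathbb A_k$ and $K'_\alpha=\max_{k\in\alpha}b(k)$. Let $l$ be the largest element of $\bigcup_{k<n}B(k)$, if this set is not empty.

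\begin{lemma}\label{lem:size}
For $U$ small, there is $C$ independent of $n$, $a$ and $x$ such that
\begin{align*}
\diam P_n(x)&\le C\exp\Big(-\sum_\alpha\mathsf m_\alpha\sum_{k\in\alpha}2^{-b(k)}\Big),\\
\diam\cP_{l-1}(a)&\le C\exp\Big(-(1-\eps)\sum_\alpha\mathsf m_\alpha\sum_{h=1}^{K_\alpha'}2^{-(h-1)}\Big).
\end{align*}
\end{lemma}

\begin{proof}
Let $k\in\alpha$. By (b), the map $f_a^k:P_{k+M}(x)\to P_M(x_k)$ has degree at most $2^{b(k)}$. So $P_{k+M}(x)\setminus\overline{P_{k+N+M}(x)}$ has modulus at least $2^{-b(k)}\md\mathbb A_k$. These annuli are disjoint and surround $P_n(x)$. The first bound follows from (P4).

For the second bound we first fix a domain in the parameter plane. For $f=f_{a_0}$, some piece $P_{j}(c_1)$ is compactly contained in $P_{N+M}(c_1)$. Otherwise the critical orbit would eventually stay in the pieces adjacent to $F$, and so would land on $F$. By (P2), $\cP_{j}(a_0)\Subset\mathcal D:=\cP_{N+M}(a_0)$. Take $U\subset\cP_j(a_0)$.

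By (P1) and (P3), the graphs of depth at most $M_0+N+M$ move under a holomorphic motion $H_{a'}$ of the plane. This motion is parameterized by $a'\in\mathcal D$ and based at $a$.

In each class take a member $k$ with $b(k)=K_\alpha'$, and let $j$ now denote the $h$-th smallest element of $B(k)$. Suppose $c_{j-j'}\sim_{j'+M}c$ with $1\le j'<j$. Then \eqref{eq:clean} and (b) give $j'\in B(k)$. So $f_a^{j-1}:P_{j-1+M}(c_1)\to P_M(c_j)$ has degree at most $2^{h-1}$. Consider
\[
\Upsilon(a')=H_{a'}^{-1}\big(f_{a'}^j(c)\big),\qquad a'\in\cP_{j-1+M}(a).
\]
By (P1) and (P2), $\Upsilon$ maps this piece properly onto $P_M(c_j)$, and it maps $\cP_{j-1+N+M}(a)$ into $P_{N+M}(c_j)$. On the boundary, $\Upsilon$ is the homeomorphism in (P2) followed by $f_a^{j-1}$. So its degree is also at most $2^{h-1}$.

By (P3), $\Upsilon$ is $Q$-quasiregular, where $\log Q$ is the hyperbolic diameter of $\cP_{j-1+M}(a)$ in $\mathcal D$. Therefore
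\[
\md\big(\cP_{j-1+M}(a)\setminus\overline{\cP_{j-1+N+M}(a)}\big)\ge Q^{-1}2^{-(h-1)}\md\mathbb A_k .
\]
These annuli are disjoint. They surround $\cP_{l-1}(a)$, because $j+3N\le l$.

Since $j\ge m_0$ is large, they all lie in one compact subset of $\mathcal D$, so $Q$ is bounded. Once the moduli of the outer annuli add up to a suitable constant, (P4) makes the remaining pieces so small that $Q^{-1}\ge1-\eps$. Each $\mathsf m_\alpha$ is bounded in terms of $N$, so the annuli before that point affect only $C$. Another use of (P4) gives the second bound.
\end{proof}

\subsection{Proof of Proposition \ref{prop:up} for active parameters}

\emph{Step 1: scales.} Put $\psi_\delta=\log\max(|f'|,\delta)$. It is admissible by (Q2). Let $\delta_1=1$, and let $M_1$ be large in terms of $\eps$, $t_0$ and the puzzle. For $q=1,\dots,\lceil1/\eps\rceil$, make the following choices in turn.
\begin{itemize}
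\item Choose $r_q\le\eps$ so that $\psi_{\delta_q}$ varies by at most $\eps$ over distance $2r_q$.
\item Choose $N_q\ge(M_q+C_{M_q})/\eps$ so that $(\psi_{\delta_q},r_q,N_q)$ satisfies \eqref{eq:vp}.
\item Put $M_{q+1}=\lceil N_q/\eps\rceil$ and $\delta_{q+1}=e^{-3N_q}$.
\end{itemize}
Then take $U$ small enough for all these scales.

Fix $(a,x)$. Call a segment of the orbit of $x$ or of $c$, within the times $[0,n)$, \emph{moderate} if the derivative along it is at least $e^{-\text{length}}$. On such a segment the sum of $\log(4/|f'|)$ is $O(\text{length})$, and all its terms are nonnegative. The union $\mathcal M$ of these segments has a subcover of multiplicity two. Hence
\[
\sum_q\sum_{z\in\mathcal M}(\psi_{\delta_q}-\psi_{\delta_{q+1}})(z)\le\sum_{z\in\mathcal M}\log\frac4{|f'(z)|}=O(n),
\]
where points of $\mathcal M$ are counted once for each time at which they occur. So there is $q$ for which both
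\begin{equation}\label{eq:pig}
\sum_{z\in\mathcal M}(\psi_{\delta_q}-\psi_{\delta_{q+1}})(z)=O(\eps n),\qquad\#\{k<n:M_q\le D(k)<M_{q+1}\}=O(\eps n).
\end{equation}
Fix such a $q$, and write $M,N,r,\psi$ for $M_q,N_q,r_q,\psi_{\delta_q}$.

\emph{Step 2: the pattern.} Let $\cR=\{k<n:D(k)\ge M_{q+1}\}$. For $k\in\cR$, let $\hat x_k$ be the representative of the symbol of $x_k$. The set $\cR$ is covered by $O(n/M_{q+1})$ predictable intervals. On each of them the symbols are those of the critical orbit, or are adjacent to $F$ after $M_0$ steps. So Lemma \ref{lem:sym} gives $\sum_\cR\bar\phi(\hat x_k)\le w|\cR|+O(\eps n)$.

Take the classes of the previous subsection. A free block cannot meet $\cR$, since $M_{q+1}>N$. A block that is not free is of one of three kinds:
\begin{itemize}
\item it lies in $\cR$;
\item it contains or abuts an endpoint of a component of $\cR$;
\item it has $M\le D<M_{q+1}$ at one of its four times.
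\end{itemize}
Blocks of the second kind have total length $O(nN/M_{q+1})=O(\eps n)$. By \eqref{eq:pig} and averaging over $\tau$, we can choose $\tau$ so that blocks of the third kind also have total length $O(\eps n)$. So we have defined a pattern.

We regard the following data as part of the pattern, and they determine it:
\begin{itemize}
\item $q$, $\tau$, the function $B$, and the word of symbols of $c_0,\dots,c_{m_0-1}$;
\item the covering intervals of $\cR$ and their types, with the vertex and side for type (2);
\item the list of those clean families with root congruent to $\tau$ that are free.
\end{itemize}
Since $M_1$ is large, these data have $e^{O(\eps n)}$ possible values.

\emph{Step 3: the filling.} Let $\zeta_\alpha$ be the root point of the class $\alpha$. Choose $z_\alpha\in E_{K_\alpha}$ whose $f$-orbit stays within $2r$ of the $f_a$-orbit of $\zeta_\alpha$ for $N$ steps. This is possible when $K_\alpha\ge2$ because then $\zeta_\alpha\in C_a^p$. The blocks of $\alpha$ have the same symbols as the orbit of $\zeta_\alpha$, so Lemma \ref{lem:sym} gives \eqref{eq:close}.

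By Lemma \ref{lem:free}, the first $N-M$ steps of the orbit of $\zeta_\alpha$ form a moderate segment. On it $|f'|\ge\delta_{q+1}$, so $\psi_{\delta_{q+1}}=\log|f'|$ there. These segments are disjoint for different classes. Lemma \ref{lem:free} and \eqref{eq:pig} now give
\begin{equation}\label{eq:mod}
\mathsf m_\alpha\ge\psi^N(z_\alpha)-e_\alpha,\qquad e_\alpha\ge0,\qquad\sum_\alpha e_\alpha=O(\eps n).
\end{equation}

\emph{Step 4: the measure.} Fix a pattern and a filling, and let $\mathcal S$ be the set of pairs assigned to them. By Lemma \ref{lem:gamma} we can write $\gamma_{K_\alpha}=u_\alpha+v_\alpha$, where
\[
0\le u_\alpha\le\sum_{k\in\alpha}2^{-b(k)},\qquad0\le v_\alpha\le\sum_{h\le K'_\alpha}2^{-(h-1)},
\]
and both numbers depend only on the pattern. Since $\mathsf m_\alpha\ge0$, Lemma \ref{lem:size} and \eqref{eq:mod} show that every $(a,x)\in\mathcal S$ satisfies
\begin{equation}\label{eq:two}
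\diam P_n(x)\le e^{-\sum u_\alpha\psi^N(z_\alpha)+O(\eps n)},\qquad
\diam\cP_{l-1}(a)\le e^{-\sum v_\alpha\psi^N(z_\alpha)+O(\eps n)}.
\end{equation}
If $B$ is identically empty, then all $v_\alpha$ vanish and we use $U$ in place of $\cP_{l-1}(a)$.

It remains to count these pieces. The point $c$ is not periodic for $f$. So orbits of $f_a$, $a\in U$, spend a proportion $o_\eps(1)$ of their time within $\sqrt\eps$ of $c$. By \eqref{eq:close}, the left--right itinerary of $x_0,\dots,x_n$ takes at most $e^{o_\eps(1)n}$ values on $\mathcal S$. The same holds for $c_1,\dots,c_l$. Indeed, these points share their symbols with a segment of the orbit of $x$ whose position is determined by $B$, and Lemma \ref{lem:sym} applies.

For fixed $a$, the points $x$ with a given itinerary form an interval on which $f_a^n$ is monotone. At most one of them is sent by $f_a^n$ to any given real vertex of $\Gamma$. So this interval meets boundedly many pieces $P_n$.

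By (Q1), the parameters in $U$ with a given itinerary of $c_1,\dots,c_l$ form an interval, and at most one of them has $c_l$ equal to any given real vertex. So this interval meets boundedly many pieces $\cP_{l-1}$.

Thus $\mathcal S$ projects into $e^{o_\eps(1)n}$ parameter pieces, and each fibre lies in $e^{o_\eps(1)n}$ puzzle pieces. With \eqref{eq:two}, this proves \eqref{eq:cost} and hence \eqref{eq:up}.

\emph{Step 5: a single parameter.} To prove \eqref{eq:up1}, fix $a\in U$ and integrate over $x$ only. The critical orbit is now given, so we may take $m_0=n$ without increasing the number of patterns. Then $B$ is empty and all classes are singletons. The argument uses only \eqref{eq:vp} for $K=1$ and the bound on $\bar\phi$-averages, so it holds with $w=-\min\{V_1(a_0),V_\infty(a_0)\}$. For the parameters $a$ whose critical orbit meets $F$, run it with a second cycle. The trapped case was already proved one parameter at a time. \qed

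\section{The large deviation lower bound}\label{sec:low}

We prove Proposition \ref{prop:low}. Fix $K$ and $\lambda\in\mathcal J_K(a_0)$, with marginal $\mu$ on $I$. Write $h=h^\nu(\lambda)$, $\chi=\chi(\lambda)$ and $\Phi(x,\by)=\sum_i\phi(x,y^i)$. Constants may now depend on $K$ and $\lambda$. By concentration, it suffices to show that
\begin{equation}\label{eq:goal}
\frac1n\log\Z_n(U)\ge\frac1K\Big(\int\Phi\,d\lambda+h-\gamma_K\chi^+\Big)-O(\eps)
\end{equation}
with probability bounded away from zero. For $K=1$ the proof gives the same bound for $\Z_n^{a_0}$.

Choose a continuous $\psi$ with $\int\psi\,d\mu\le\chi^++\eps$ and $\psi>\log|f_a'|$ for all $a\in U$. For typical $z$ and large $t$, every sum of consecutive terms among $\psi(z),\dots,\psi(f^{t-1}z)$ is at most $t(\chi^++2\eps)$.

We use the following form of the mean value theorem. Let $(x_k)_{k\le T}$ be an orbit of $f_a$, and let $(x'_k)$ be an orbit of $f_{a'}$. Suppose all products of consecutive terms $\sup_{|z-x_k|\le r}|f'_{a'}(z)|$ are at most $\Lambda$, where $\Lambda\ge1$. Then for $i\le j\le T$,
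\begin{equation}\label{eq:mvt}
|x'_j-x_j|\le\Lambda\big(|x'_i-x_i|+T|a'-a|\big),
\end{equation}
provided the right side is at most $r$.

\subsection{Nonpositive exponent}
If $\chi\le0$, then $h=0$ by Ruelle's inequality. The right side of \eqref{eq:goal} is then the average of the corresponding quantities for the $K$ marginals of $\lambda$ on $I\times\cY$. So we may assume $K=1$.

For almost every $y$ there is $z$ such that $(z,y)$ is typical for $\lambda$. By \eqref{eq:mvt}, every $(a,x)$ within $e^{-4\eps n}$ of $(a_0,z)$ follows the orbit of $z$ within $\eps$ for $n$ steps. This gives \eqref{eq:goal}.

From now on $\chi>0$. Let $\hat\lambda$ be the natural extension of $\lambda$.

\subsection{A horseshoe}
The \emph{mean distance} of two sequences of length $t$ is $\frac1t\sum|z_k-z'_k|$.

\begin{lemma}\label{lem:sep}
There is $r_0>0$ with the following property. Let $\hat\lambda(G)>0$ and let $t$ be large. With probability at least $\hat\lambda(G)/4$ in $\by$, the section of $G$ over $\by$ contains $e^{t(h-\eps)}$ points whose orbits of length $t$ are at pairwise mean distance at least $r_0$.
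\end{lemma}

\begin{proof}
Take a partition $\xi$ of $I$ into intervals, with $\mu$-null dividing points and fibre entropy at least $h-\eps/4$. Fix a small $\beta$. Choose $r_0\le\beta^2$ so that the $\sqrt{r_0}$-neighborhood of the dividing points has measure less than $\beta$.

By (E2), the ergodic theorem and Egorov's theorem, pass to a subset of $G$ of at least half its measure on which the following hold for all large $t$. The $\xi$-name of length $t$ has conditional probability at most $e^{-t(h-\eps/2)}$ given $\by$. The orbit visits the above neighborhood at most $\beta t$ times.

Two such orbits at mean distance less than $r_0$ have names that differ in at most $2\beta t$ places. For small $\beta$, a ball of radius $r_0$ in this subset therefore has conditional probability at most $e^{-t(h-3\eps/4)}$. With probability at least $\hat\lambda(G)/4$, the section has conditional probability at least $\hat\lambda(G)/4$. A maximal separated set in such a section is large enough.
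\end{proof}

Choose $r<\min(\eps,r_0/20)$ so that $r\|\psi\|\le\eps$ and $\psi$ varies by at most $\eps$ over distance $3r$. By (E3) there are an open interval $J$ with concentric double $2J$, an integer $N_0$, and a set $G_0$ of positive $\hat\lambda$-measure such that:
\begin{itemize}
\item every point of $G_0$ projects into the middle half of $J$;
\item the closure of $2J$ pulls back diffeomorphically along the backward orbit of every point of $G_0$;
\item all these pull-backs have length at most $r$, and those of order at least $N_0$ have length at most $|J|/8$.
\end{itemize}

An orbit segment of length $s\ge N_0$ from $G_0$ to $G_0$ thus gives a closed interval $\Delta\subset J$ that $f^s$ maps onto the closure of $2J$. We call $\Delta$ a \emph{loop} of length $s$, and we call a finite sequence of loops a \emph{chain}. The lengths of loops generate a subsemigroup of $\mathbb N$. Like every such semigroup, it is finitely generated and contains all large multiples of its greatest common divisor $g$.

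Cut a typical orbit starting in $G_0$ at every $N_0$-th visit to $G_0$. Choose $N_1$ so large that the loops of length at most $N_1$ generate the semigroup, and that the longer pieces occupy a proportion less than $r$ of the time. Replace each long piece, and a final stretch, by a chain of loops of length at most $N_1$ with the same total length. For each large $t\in g\mathbb N$ we obtain a chain of total length $t$. Its intervals stay within $r$ of the original orbit, except at $2rt$ times.

There are finitely many loops of length at most $N_1$. Shrink $U$ so that for $a\in U$ their iterates move by less than $r$, and $f_a^s$ sends the endpoints of each loop of length $s$ to opposite sides of $\overline J$. Along any of the chains above, the hypothesis of \eqref{eq:mvt} holds with
\[
\Lambda=e^{t(\chi+C\eps)}
\]
for a suitable constant $C$.

Apply Lemma \ref{lem:sep} to a subset of $G_0$ on which all the ergodic averages used here converge uniformly. With probability bounded away from zero we obtain $e^{t(h-\eps)}$ chains with two properties. Sequences that follow different chains within $r$ are different. Any sequence $(z_k)$ that follows one of them within $r$ satisfies
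\begin{equation}\label{eq:fit}
\sum_{k<t}\Phi(z_k,\Psi^k\by)\ge t\Big(\int\Phi\,d\lambda-O(\eps)\Big).
\end{equation}
The existence of such chains is an event that depends only on the coordinates of $\by$ within a bounded distance of $[0,t)$.

\subsection{The case $K=1$}
Take $t\in[n,n+g)$, and extend each chain to an infinite one. For every $a\in U$, nested intervals give a point that follows the chain. Its orbit is bounded, so it lies in $I$. By \eqref{eq:mvt}, an interval of length $r/\Lambda$ follows this point within $r$. Summing over the chains and using \eqref{eq:fit} gives \eqref{eq:goal}, both for $\Z_n(U)$ and for $\Z_n^{a_0}$.

\subsection{The case $K\ge2$}
Now $a_0$ is active and $\mu$ is carried by $C_{a_0}$. If $a_0=4$ and $\mu=\delta_0$, then $\lambda$ is a product. Periodic orbits converging to $\delta_0$ have the smaller exponent $\log2$, and we use them instead. In all other cases (Q3) lets us choose $J$ so that the closure of $2J$ lies in the interior of $C_{a_0}$.

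\emph{Entrance and exit.} Take $a_1\in U$ as in (Q3), close to $a_0$. At some time $k$ its critical orbit lands on a repelling periodic point, with continuation $z(a)$. The analytic function $f_a^k(c)-z(a)$ is not identically zero. Linearizing at $z(a)$ gives parameter intervals shrinking to $a_1$ on which later iterates of $c$ sweep out a fixed subinterval of $C^p_{a_1}$. By (Q3), a further iterate of that subinterval covers $2J$, and some iterate of $J$ contains $c$ in its interior.

So there are an interval $\omega\subset U$ and integers $k_0,k_1$, with $k_0$ as large as we wish, such that:
\begin{itemize}
\item for all $x$ near $c$, the map $a\mapsto f_a^{k_0}(x)$ sends the endpoints of $\omega$ to opposite sides of $\overline J$;
\item there are two points of $J$ that $f_a^{k_1}$ sends to opposite sides of $c$, for all $a\in\omega$.
\end{itemize}

Put $T=k_0+t+k_1$, where $t\in g\mathbb N$ is maximal with $KT\le n$. Since $k_0$ is large, the relevant coordinates of
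\[
\by=(\Psi^{k_0}y,\ \Psi^{k_0+T}y,\ \dots,\ \Psi^{k_0+(K-1)T}y)
\]
have law $\nu^{\otimes K}$. So the chains above exist with probability bounded away from zero.

Fix one chain and a point $x$ near $c$. Apply the intermediate value theorem in the parameter, once for each loop and once for the exit. This gives $a_x\in\omega$ such that the $f_{a_x}$-orbit of $x$ follows the chain from time $k_0$ and satisfies $f^T_{a_x}(x)=c$. We absorb the factor $4^{k_0+k_1}$ into $\Lambda$.

\emph{Repeating the chain.} Define $R$ by $(6T^2R)^{2^{K-1}}=r\Lambda$. Then $R\ge1$ for large $n$. Suppose that
\begin{equation}\label{eq:box}
|x-c|\le R/\Lambda,\qquad|a-a_x|\le R/\Lambda^2 .
\end{equation}
By \eqref{eq:mvt}, the $f_a$-orbit of $x$ stays within $R_1/\Lambda$ of its $f_{a_x}$-orbit for $T$ steps, where $R_1=TR$. In particular $|f_a^T(x)-c|\le R_1/\Lambda$.

Next suppose $|z-c|\le R_j/\Lambda$ with $R_j\ge R$. Since $c$ is a quadratic critical point,
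\[
|f_a(z)-f_{a_x}(x)|\le4R_j^2/\Lambda^2+R/\Lambda^2 .
\]
By \eqref{eq:mvt}, at times $1,\dots,T$ the orbit of $z$ is within $R_{j+1}/\Lambda$ of the $f_{a_x}$-orbit of $x$, where $R_{j+1}=6TR_j^2$. This holds as long as $R_{j+1}\le r\Lambda$.

We have $6TR_K=(6T^2R)^{2^{K-1}}=r\Lambda$, so the induction runs for $K$ periods. Thus every pair satisfying \eqref{eq:box} follows the chain $K$ times in succession. By Fubini's theorem, the pairs that do so have measure at least
\[
R^2\Lambda^{-3}=\Lambda^{-(3-2^{2-K})}e^{-o(n)} .
\]
By \eqref{eq:fit}, their total loss is at most $-t\int\Phi\,d\lambda+O(\eps n)$. Different chains give disjoint sets of pairs, and $t=n/K+O(1)$. Summing over the chains proves \eqref{eq:goal}. \qed

\section{Example: a posterior that leaves the best parameter}\label{sec:ex}

\begin{proof}[Proof of Theorem \ref{thm:fail}]
Let the coordinates of $y$ be fair signs. Let $H$ be the set of points whose $f_4$-orbit never has two consecutive points in $[0,c)$. It is compact and does not contain $c$. Let $u=\operatorname{dist}(\cdot,H)$. Let $g$ be a Lipschitz function with $|g|\le1$ that equals the sign of $x-c$ on $H$.

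For $f_4$, every ergodic measure has exponent at least $\log2$ and entropy at most $\log2$. Entropy is upper semicontinuous, and the unique measure of maximal entropy has full support. Hence
\[
2\beta:=\min_\mu\Big\{\int u\,d\mu+\log2-h(\mu)\Big\}>0 .
\]
Consider first the loss $\ell(x,y)=u(x)-\beta g(x)y_0$. Then $V_1(4)\ge\beta$ and $V_\infty(4)=0$.

For odd $K$, define a joining by prescribing the itinerary of $x$. At alternate times, with random parity, $x$ is to the right of $c$. At the other times it is on the side given by the sign of $\sum_iy^i_k$. This joining is ergodic, is carried by $H$, and has exponent $\log2$. Also
\[
\int g(x)\sum_iy_0^i\,d\lambda=\tfrac12\,\E\Big|\sum_iy^i_0\Big|\ge\tfrac14\sqrt K .
\]
So $KV_K(4)\le3\log2-\beta\sqrt K/4$, which is negative for large $K$. Thus $w:=-W(4)>0$.

By \eqref{eq:up1} there is $a_*\in(3.9,4)$ such that, for the loss $\ell$ and each $a\in[a_*,4]$,
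\begin{equation}\label{eq:ex}
\limsup\tfrac1n\log\Z_n^a\le w/4\qquad\text{almost surely.}
\end{equation}
Let $\sigma:A\to[0,1]$ be Lipschitz, with $\sigma=0$ on $[2,a_*]$ and $\sigma(4)=1$. Define
\[
L_a(x,y)=\sigma(a)\,\ell(x,y)-\tfrac w2\max(0,3-a).
\]
By Jensen's inequality, \eqref{eq:ex} also holds for $L$. Proposition \ref{prop:low} then gives $V_1\ge-w/4$ on $[a_*,4]$.

On $[2,a_*]$ the loss does not depend on $(x,y)$. There $\frac1n\log\Z_n^a=\frac w2\max(0,3-a)$, and by Ruelle's inequality $V_1\ge W\ge-\frac w2\max(0,3-a)$. The attracting fixed point of $f_2$ gives $V_1(2)=-w/2$. This proves (1).

Since $W\ge-w/2$ on $[2,a_*]$ and $W(4)=-w$, Theorem \ref{thm:main} proves (2).

Finally, write $L_a(x,y)=u_a(x)-g_a(x)y_0$. For a large constant $C$, this differs by a constant from half the squared distance between $(y_0,0)$ and $(g_a,\sqrt{C+2u_a-g_a^2})$. That is a Gaussian negative log-likelihood, up to a constant.
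\end{proof}

\section{Discussion}\label{sec:disc}

In the framework of \cite{SM}, the mixture over parameters is controlled by exponential continuity. For the logistic family the mixture has large deviations of its own, and Theorem \ref{thm:main} computes them. The term $K=2$ is redundant: conditioning reduces entropy, so $V_2\ge V_1$. The first possible gain comes from three repetitions.

Two restrictions remain. First, we used the Bernoulli property to make distant stretches of the data independent, and for concentration. We make no claim for general ergodic observations, where other self-joinings of $\nu$ may enter and we expect that the limit need not exist. Second, the parameter estimate in Lemma \ref{lem:size} uses the complex structure of the quadratic family. It would be interesting to find the corresponding formula for H\'enon maps or for recurrent networks.

\appendix
\section{Background material}\label{app}

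\subsection{The real quadratic family}
The following facts are standard consequences of kneading theory, renormalization and the absence of wandering intervals \cite{MT,dMvS,DH}. Fact (Q3) also uses the density of hyperbolicity \cite{GS,Ly}.
\begin{itemize}
\item[(Q1)] The kneading sequence is monotone in $a$. A parameter whose critical orbit lands on a repelling cycle is determined by its kneading sequence.
\item[(Q2)] An ergodic measure with negative exponent is carried by a hyperbolic attracting cycle. If $a$ is trapped, then $c$ is attracted to a cycle or a solenoid. This attractor carries a unique invariant measure, which has $\chi^+=0$. It lies in cycles of arbitrarily short open intervals, each mapped compactly into the next.
\item[(Q3)] Let $a_0$ be active and $p=p(a_0)$. For $a$ near $a_0$, the set $C_a^p$ is forward invariant and contains $c$ in its interior. The boundary of $C_{a_0}$ contains no cycle, except the fixed point $0$ when $a_0=4$. Moreover $a_0$ is a limit of parameters $a_1<4$ whose critical orbit lands on a repelling cycle, and for which $f^p_{a_1}$ is topologically exact on each component of $C^p_{a_1}$.
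\item[(Q4)] If $a_0$ is active, the interior of $C_{a_0}$ contains infinitely many repelling cycles $F$ whose real preimages are dense in $I$ outside the open basin of the saddle-node cycle, if there is one. Each component of that basin has at most one periodic endpoint, and its endpoints are preimages of the saddle-node cycle.
\end{itemize}
For the last assertion of (Q3), note that the entropy of the $p$-th renormalization is not locally constant at $a_0$. So near $a_0$ it takes the values of tent maps with slope greater than $\sqrt2$ and strictly preperiodic turning point. The corresponding renormalizations are conjugate to these tent maps on their cores.

\subsection{Puzzles and parapuzzles}
We identify $f_a$ with its affine conjugate $z^2+a/2-a^2/4$. This change of parameter is a diffeomorphism on $A$.

Two conjugate external rays land at each point of a cycle $F$ as in (Q4). The graph of depth $0$ consists of these closed rays and an equipotential. The graph of depth $j$ is its $j$-th preimage, and it cuts the interior of its equipotential into the \emph{puzzle pieces} of depth $j$.

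The pieces are nested Jordan domains. A piece that meets the real line meets it in an interval. The map $f_a$ sends each piece of positive depth properly onto a piece of the previous depth. The degree is two if the piece contains $c$, and one otherwise.

Suppose $a$ lies in the wake of $F$ \cite{Mi} and its critical value is not on the graph of depth $j$. The \emph{parapuzzle piece} of depth $j$ is the Jordan domain containing $a$ that is bounded by parameter rays and an equipotential, with the same angles and level as the piece of depth $j$ containing the critical value. See \cite{Hub,Ro,Ly3} for (P1) and (P2).
\begin{itemize}
\item[(P1)] Parapuzzle pieces are nested. Over the piece of depth $j$, the graphs of depth at most $j$ move holomorphically and preserve B\"ottcher coordinates. The critical value stays in the continuation of its puzzle piece.
\item[(P2)] At boundary parameters the critical value lies on the graph. Its B\"ottcher coordinate defines a homeomorphism from the boundary of the parapuzzle piece to the boundary of the puzzle piece of the critical value. In particular, compactly nested puzzle pieces correspond to compactly nested parapuzzle pieces.
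\item[(P3)] A holomorphic motion over a Jordan domain $\mathcal D$, based at $a$, extends to a motion $H$ of the plane \cite{Sl}. If $g$ is holomorphic, then $a'\mapsto H_{a'}^{-1}(g(a'))$ is quasiregular. Its dilatation at $a'$ is at most the exponential of the hyperbolic distance from $a$ to $a'$ \cite{DH,Ly3}.
\item[(P4)] If disjoint nested annuli in a fixed disc surround a continuum, its diameter is at most $C\exp(-2\pi\sum\md)$. Under a proper $Q$-quasiregular map of degree $d$ between Jordan domains, the modulus around a continuum is at least $1/(Qd)$ times the modulus around any continuum containing its image.
\end{itemize}

\subsection{Ergodic theory}
\begin{itemize}
\item[(E1)] Let $X\subset I$ be compact and forward invariant. Let $G(x,\by)$ be bounded, measurable, and continuous in $x$. If $E_N\subset X$ is $(N,r)$-separated for each $N$, then
\[
\limsup_N\frac1N\int\log\sum_{z\in E_N}e^{G^N(z,\by)}d\nu^{\otimes K}\le\sup_\lambda\Big\{\int G\,d\lambda+h^\nu(\lambda)\Big\},
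\]
where the supremum is over ergodic joinings carried by $X$ \cite{Bog,Kif}.
\item[(E2)] For an ergodic joining $\lambda$ and a finite partition $\xi$, the quantity $-\frac1t\log\lambda(\text{$\xi$-name of length $t$}\mid\by)$ converges almost surely to the fibre entropy of $\xi$ \cite{Bog}.
\item[(E3)] Let $\mu$ be ergodic with $\chi>0$. For almost every backward orbit there are a neighborhood of its initial point and a constant $C$ such that the inverse branch of each order $k$ along it is defined on that neighborhood and has derivative at most $Ce^{-k\chi/2}$ \cite{Led,Dob}.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{BC} M.~Benedicks and L.~Carleson, \emph{On iterations of $1-ax^2$ on $(-1,1)$}, Ann. of Math. 122 (1985).
\bibitem{Ber} L.~M. Berliner, \emph{Likelihood and Bayesian prediction of chaotic systems}, J. Amer. Statist. Assoc. 86 (1991).
\bibitem{Bog} T.~Bogensch\"utz, \emph{Entropy, pressure, and a variational principle for random dynamical systems}, Random Comput. Dynam. 1 (1992/93).
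\bibitem{BH} B.~Branner and J.~H. Hubbard, \emph{The iteration of cubic polynomials, Part II}, Acta Math. 169 (1992).
\bibitem{CRT} Y.~M. Chung, J.~Rivera-Letelier and H.~Takahasi, \emph{Large deviation principle in one-dimensional dynamics}, Invent. Math. 218 (2019).
\bibitem{Dob} N.~Dobbs, \emph{On cusps and flat tops}, Ann. Inst. Fourier 64 (2014).
\bibitem{DH} A.~Douady and J.~H. Hubbard, \emph{On the dynamics of polynomial-like mappings}, Ann. Sci. \'Ecole Norm. Sup. 18 (1985).
\bibitem{EE} J.-P. Eckmann and H.~Epstein, \emph{Scaling of Mandelbrot sets generated by critical point preperiodicity}, Comm. Math. Phys. 101 (1985).
\bibitem{GS} J.~Graczyk and G.~\'Swi\c atek, \emph{Generic hyperbolicity in the logistic family}, Ann. of Math. 146 (1997).
\bibitem{GL} P.~Gr\"unwald and J.~Langford, \emph{Suboptimal behavior of Bayes and MDL in classification under misspecification}, Mach. Learn. 66 (2007).
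\bibitem{Hub} J.~H. Hubbard, \emph{Local connectivity of Julia sets and bifurcation loci: three theorems of J.-C. Yoccoz}, in Topological Methods in Modern Mathematics, 1993.
\bibitem{Kat} A.~Katok, \emph{Lyapunov exponents, entropy and periodic orbits for diffeomorphisms}, Publ. Math. IH\'ES 51 (1980).
\bibitem{Kif} Y.~Kifer, \emph{On the topological pressure for random bundle transformations}, Amer. Math. Soc. Transl. Ser. 2, 202 (2001).
\bibitem{Led} F.~Ledrappier, \emph{Some properties of absolutely continuous invariant measures on an interval}, Ergodic Theory Dynam. Systems 1 (1981).
\bibitem{LLV} A.~O. Lopes, S.~R.~C. Lopes and P.~Varandas, \emph{Bayes posterior convergence for loss functions via almost additive thermodynamic formalism}, arXiv:2012.05601.
\bibitem{Ly} M.~Lyubich, \emph{Dynamics of quadratic polynomials, I--II}, Acta Math. 178 (1997).
\bibitem{Ly3} M.~Lyubich, \emph{Dynamics of quadratic polynomials, III: parapuzzle and SBR measures}, Ast\'erisque 261 (2000).
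\bibitem{McD} C.~McDiarmid, \emph{On the method of bounded differences}, in Surveys in Combinatorics, 1989.
\bibitem{MMN} K.~McGoff, S.~Mukherjee and A.~Nobel, \emph{Gibbs posterior convergence and the thermodynamic formalism}, Ann. Appl. Probab. 32 (2022).
\bibitem{MMP} K.~McGoff, S.~Mukherjee and N.~Pillai, \emph{Statistical inference for dynamical systems: a review}, Stat. Surv. 9 (2015).
\bibitem{dMvS} W.~de Melo and S.~van Strien, \emph{One-Dimensional Dynamics}, Springer, 1993.
\bibitem{Mil} T.~Mildner, \emph{Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces}, arXiv:2611.23214.
\bibitem{Mi} J.~Milnor, \emph{Periodic orbits, external rays and the Mandelbrot set: an expository account}, Ast\'erisque 261 (2000).
\bibitem{MT} J.~Milnor and W.~Thurston, \emph{On iterated maps of the interval}, Lecture Notes in Math. 1342, Springer, 1988.
\bibitem{Pia} S.~T. Piantadosi, \emph{One parameter is always enough}, AIP Advances 8 (2018).
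\bibitem{Ro} P.~Roesch, \emph{Holomorphic motions and puzzles (following M.~Shishikura)}, in The Mandelbrot Set, Theme and Variations, Cambridge Univ. Press, 2000.
\bibitem{Sha} C.~R. Shalizi, \emph{Dynamics of Bayesian updating with dependent data and misspecified models}, Electron. J. Stat. 3 (2009).
\bibitem{Sl} Z.~S\l odkowski, \emph{Holomorphic motions and polynomial hulls}, Proc. Amer. Math. Soc. 111 (1991).
\bibitem{SM} L.~Su and S.~Mukherjee, \emph{Large deviation asymptotics and Bayesian posterior consistency on stochastic processes and dynamical systems}, arXiv preprint, 2021.
\end{thebibliography}

\end{document}
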